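\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\Delta}
\newcommand{\cP}{\mathcal P}
\newcommand{\Sd}{\mathcal S_d^{\mathbb S}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\title{Minimal Frobenius norm solutions of doubly structured mapping problems of the form $\Delta X=Y$ and $\Delta^*Z=W$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
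We determine the matrix $\D=[\D_1~\D_2]$ of minimal Frobenius norm with $\D X=Y$, $\D^*Z=W$ and $\D_1$ in one of several structured classes, whenever these constraints are consistent. Baghel and Sharma posed this problem for vectors and treated it under extra conditions, such as collinearity. We remove those conditions and allow any number of columns. For (skew-)Hermitian and (skew-)symmetric $\D_1$, and the Jordan and Lie algebras that reduce unitarily to them, the minimizer is given in closed form. For semidefinite and dissipative $\D_1$, it is expressed through a secular system whose order is at most the total number of columns of $X$ and $Z$. In general this system contains a small semidefinite least squares condition. Under a full rank assumption it becomes a set of equations for one positive definite matrix, with exactly one solution. For semidefinite $\D_1$ and vector data, one scalar equation of degree at most seven suffices. Integer examples show that neither cone admits a general formula in radicals. As an application, we obtain exact expressions for semidefinite-structured eigenpair backward errors of optimal control pencils on the imaginary axis.
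\end{abstract}

\section{Introduction}

\begin{problem}[Doubly structured mapping problem]\label{prob}
Let $\mathbb S\subseteq\C^{n,n}$, $m\ge0$, $Y\in\C^{n,k}$, $Z\in\C^{n,\ell}$, and
\[
X=\begin{bmatrix}X_1\\X_2\end{bmatrix}\in\C^{n+m,k},\qquad
W=\begin{bmatrix}W_1\\W_2\end{bmatrix}\in\C^{n+m,\ell},
\]
where $X_1$ and $W_1$ have $n$ rows. A \emph{doubly structured mapping} (DSM) is an element of
\[
\Sd:=\{\D=[\D_1~\D_2]:~\D_1\in\mathbb S,~\D_2\in\C^{n,m},~\D X=Y,~\D^*Z=W\}.
\]
\begin{itemize}
\item \emph{Existence}: Decide whether $\Sd$ is nonempty.
\item \emph{Minimal Frobenius norm}: If it is, find its elements of least Frobenius norm.
\end{itemize}
\end{problem}

The classes $\mathbb S$ in this paper are the Hermitian, skew-Hermitian, symmetric and skew-symmetric matrices, the related Jordan and Lie algebras, the cone ${\rm PSD}(n)$ of positive semidefinite matrices, and the cone ${\rm Diss}(n)$ of dissipative matrices, that is, those with $A+A^*\succeq0$. All are closed and convex, so a nonempty $\Sd$ has exactly one element of minimal norm.

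Baghel and Sharma \cite{BS} introduced Problem~\ref{prob} for vectors $x,y,z,w$. Following Mehl, Mehrmann and Sharma \cite{MMS18}, they were interested in backward errors of the optimal control pencil
\begin{equation}\label{pencil}
L(\lambda)=\begin{bmatrix}0&J-R&B\\(J-R)^*&0&0\\B^*&0&S\end{bmatrix}
+\lambda\begin{bmatrix}0&E&0\\-E^*&0&0\\0&0&0\end{bmatrix},
\end{equation}
where $J^*=-J$, $R\succeq0$, $E^*=E$ and $S\succ0$. They parametrized $\Sd$, but for general data they obtained only a lower bound for the minimal norm. Their exact formulas assume $x_1=\alpha z$ or $x_1=\alpha\bar z$ \cite[Theorems 10--14]{BS}, or, for dissipative mappings with $m=0$, that $X$ and $Z$ have the same range \cite[Theorem 15]{BS}. Two further sufficient conditions, stated in \cite[Theorems 14 and 17]{BS}, fail in Examples~\ref{ex:psd} and~\ref{ex:diss} below.

We solve the minimal norm problem for all consistent data.
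\begin{itemize}
\item For the linear structures, Theorem~\ref{thm:lin} gives the minimizer in closed form.
\item For ${\rm PSD}(n)$ and vector data with $z,x_2\neq0$, Theorem~\ref{thm:psd} decides exactly when the candidate of \cite{BS} is minimal. If it is not, the minimizer comes from the only positive critical point of an explicit rational function.
\item For both cones and matrix data, Theorem~\ref{thm:main} recovers the minimizer from a system in two matrices of order at most $k+\ell$, whatever $n$ and $m$ are. One condition in this system is a semidefinite least squares problem of that order. It turns into equations if $[X_1~Z~Y~W_1]$ has full column rank.
\item The implicit step cannot be replaced by a formula in radicals for either cone, even for vectors (Theorem~\ref{thm:rad}).
\end{itemize}

One-sided mappings $\D X=Y$ are treated in \cite{MMT,AA} for Jordan and Lie algebras, in \cite{KM,MMS16} for semidefinite matrices, and in \cite{BGS21} for dissipative matrices. The closest work on minimal norms that is later than \cite{BS} is that of Gillis and Sicilia \cite{GSi}. They compute the minimal norm solution of the real dissipative Procrustes problem and bound the rank of its symmetric part, which covers Problem~\ref{prob} for real data with $m=0$ and $Z=0$. Like them, we start from the Schur complement reduction of \cite{GS,BGS22}. In the two-sided problem the leading block is no longer fixed by the constraints and has to be found together with the other blocks. We also use facial reduction \cite{BW} and the optimality conditions of semidefinite least squares \cite{Mal}.

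For linear structures, least norm problems can always be solved by vectorization, as in \cite{AK}. Our explicit formula instead uses simultaneous diagonalization and entrywise minimization, in the manner of \cite{Hig,CW}. The solvability of two-sided dissipative equations has been studied before, see \cite{YZL}, and we claim no novelty for the existence statements.

The paper has the following plan. Section~\ref{sec:pre} collects known results and eliminates $\D_2$. Section~\ref{sec:lin} treats the linear structures, and Section~\ref{sec:psd} treats semidefinite mappings of vectors. Section~\ref{sec:diss} treats both cones for matrix data. Backward errors of \eqref{pencil} are computed in Section~\ref{sec:be}.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $X^\dagger$ for the Moore--Penrose inverse, and $\cP_X=I-XX^\dagger$. Further, $A_H=(A+A^*)/2$ and $A_S=(A-A^*)/2$, and $e_j$ is the $j$th standard basis vector. Gradients and subdifferentials refer to the inner product $\real\trace(A^*B)$. A quotient $t/0$ means $0$ if $t=0$ and $+\infty$ if $t>0$, and a minimum over the empty set is $+\infty$. Empty blocks are allowed. Vector data are written in lower case.

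\section{Preliminaries}\label{sec:pre}

We need two standard facts about the semidefinite cone.

\begin{lemma}[\cite{Alb}]\label{lem:alb}
A Hermitian matrix $\left[\begin{smallmatrix}A&F^*\\F&M\end{smallmatrix}\right]$ is positive semidefinite if and only if $A\succeq0$, $\ker A\subseteq\ker F$ and $M\succeq FA^\dagger F^*$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 27.4]{Roc}}]\label{lem:kkt}
Let $\Phi$ be a convex function from the Hermitian matrices to $\R\cup\{+\infty\}$. Suppose that its domain is an affine set containing a positive definite matrix. Then $H\succeq0$ minimizes $\Phi$ over the semidefinite cone if and only if there is $N\succeq0$ with $NH=0$ and $2N\in\partial\Phi(H)$.
\end{lemma}

\subsection{Mapping results}

\begin{theorem}[{\cite[Section 2.3]{RM}}]\label{thm:uns}
The equations $\D X=Y$, $\D^*Z=W$ have a solution if and only if
\begin{equation}\label{comp}
YX^\dagger X=Y,\qquad WZ^\dagger Z=W,\qquad X^*W=Y^*Z.
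\end{equation}
The solutions are then $YX^\dagger+(WZ^\dagger)^*\cP_X+\cP_ZR\,\cP_X$ with $R$ arbitrary.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.1]{AA}}]\label{thm:aa}
Let $X,Y\in\C^{n,k}$, $\star\in\{*,T\}$ and $\varepsilon=\pm1$. There is a matrix $A$ with $A^\star=\varepsilon A$ and $AX=Y$ if and only if $YX^\dagger X=Y$ and $(X^\star Y)^\star=\varepsilon X^\star Y$.
\end{theorem}

\begin{theorem}[\cite{KM}]\label{thm:km}
Let $X,Y\in\C^{n,k}$. There is $H\succeq0$ with $HX=Y$ if and only if $X^*Y\succeq0$ and $\ker(X^*Y)\subseteq\ker Y$. The solutions are then $Y(X^*Y)^\dagger Y^*+K$ with $K\succeq0$ and $KX=0$.
\end{theorem}

For the data of Problem~\ref{prob} we put
\begin{gather*}
X_0:=X_1(I-X_2^\dagger X_2),\qquad Y_0:=Y(I-X_2^\dagger X_2),\qquad
\delta:=\|\cP_{X_2}W_2Z^\dagger\|_F^2,\\
\mathcal C(\D_1):=(Y-\D_1X_1)X_2^\dagger+(W_2Z^\dagger)^*\cP_{X_2}.
\end{gather*}

\begin{lemma}\label{lem:elim}
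Assume \eqref{comp}. Then $Y_0X_0^\dagger X_0=Y_0$ and $X_0^*W_1=Y_0^*Z$. A matrix $\D_1$ is the first block of a solution of $\D X=Y$, $\D^*Z=W$ if and only if
\begin{equation}\label{first}
\D_1X_0=Y_0,\qquad \D_1^*Z=W_1.
\end{equation}
In that case the unique second block of minimal norm is $\mathcal C(\D_1)$, and
\[
\|\mathcal C(\D_1)\|_F^2=\|(Y-\D_1X_1)X_2^\dagger\|_F^2+\delta.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{comp} and $X(I-X_2^\dagger X_2)=\left[\begin{smallmatrix}X_0\\0\end{smallmatrix}\right]$. Now let $\D_1^*Z=W_1$, and apply Theorem~\ref{thm:uns} to $\D_2X_2=Y-\D_1X_1$, $\D_2^*Z=W_2$. Its first condition is $\D_1X_0=Y_0$, and the other two follow from \eqref{comp}. The three terms of the general solution are mutually orthogonal, which gives the rest.
\end{proof}

\section{DSM problems for Jordan and Lie algebras}\label{sec:lin}

Let $M$ be unitary, and consider the form $y^TMx$ with $M^T=\pm M$, or the form $y^*Mx$ with $M^*=\pm M$. If $\mathbb S$ is the Jordan or Lie algebra of this form, then $M\mathbb S$ is one of the four classes
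\begin{equation}\label{four}
\{A\in\C^{n,n}:~A^\star=\varepsilon A\},\qquad\star\in\{*,T\},\quad\varepsilon=\pm1,
\end{equation}
see \cite{AA}. The isometry $\D\mapsto M\D$ takes $\Sd$ onto the set of DSMs for $M\mathbb S$ with data $X,MY,MZ,W$. It is therefore enough to treat \eqref{four}. We write $A^\circ=A$ if $\star=*$, and $A^\circ=\bar A$ if $\star=T$.

\begin{theorem}\label{thm:lin}
Let $\mathbb S$ be the class \eqref{four}. Then $\Sd\ne\emptyset$ if and only if \eqref{comp} holds and the pair $[X_0~Z^\circ]$, $[Y_0~\varepsilon W_1^\circ]$ satisfies the conditions of Theorem~\ref{thm:aa}. In that case put
\[
P=\cP_Z,\qquad G=(W_1Z^\dagger)^*,\qquad H_1=G+\varepsilon PG^\star,\qquad R=P(Y-H_1X_1).
\]
\begin{enumerate}
\item {\rm Characterization:} $\Sd$ consists of the matrices $[H_1+K~~(W_2Z^\dagger)^*+D]$ with
\begin{equation}\label{KD}
K=PKP^\star\in\mathbb S,\qquad D=PD,\qquad KX_1+DX_2=R.
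\end{equation}
\item {\rm Minimal norm mapping:} Choose a basis $v_1,\dots,v_k$ of $\C^k$ such that the vectors $X_2v_j$ are mutually orthogonal, and the vectors $u_j=P^\star X_1v_j$ are orthonormal for $j\le\nu$ and zero for $j>\nu$. Put $U=[u_1\cdots u_\nu]$, $s_j=\|X_2v_j\|^2$, $r_j=Rv_j$ and $\rho_{ij}=u_i^\star r_j$. Define $K_0=[k_{ij}]\in\C^{\nu,\nu}$ and $F=[f_1\cdots f_\nu]$ by
\begin{equation}\label{kf}
k_{ij}=\frac{s_i\rho_{ij}+\varepsilon s_j\rho_{ji}^\star}{s_i+s_j+2s_is_j},\qquad
f_j=\frac{\cP_{U^\circ}r_j}{1+2s_j},
\end{equation}
with $k_{ij}=\rho_{ij}$ if $s_i=s_j=0$. Then the minimal DSM is $[\wh\D_1~\mathcal C(\wh\D_1)]$, where
\[
\wh\D_1=H_1+U^\circ K_0U^*+FU^*+\varepsilon U^\circ F^\star .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\D_1\in\mathbb S$, the equation $\D_1^*Z=W_1$ is equivalent to $\D_1Z^\circ=\varepsilon W_1^\circ$. So the existence criterion follows from Lemma~\ref{lem:elim} and Theorem~\ref{thm:aa}.

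Every $\D_1\in\mathbb S$ with $\D_1^*Z=W_1$ satisfies $(I-P)\D_1=G$ and $\D_1(I-P^\star)=\varepsilon G^\star$, and hence $\D_1-P\D_1P^\star=H_1$. These matrices are therefore exactly the $H_1+K$ with $K=PKP^\star\in\mathbb S$. Likewise, $\D_2^*Z=W_2$ means $\D_2=(W_2Z^\dagger)^*+D$ with $D=PD$. For such blocks $Z^*\D X=W^*X=Z^*Y$, so $\D X=Y$ is equivalent to $P\D X=PY$. This is the last equation in \eqref{KD}. By orthogonality,
\[
\|\D\|_F^2=\|H_1\|_F^2+\|W_2Z^\dagger\|_F^2+\|K\|_F^2+\|D\|_F^2.
\]

The basis $v_j$ exists because two positive semidefinite matrices can be diagonalized by one congruence. In this basis the constraint reads $D(X_2v_j)=r_j-Ku_j$. For fixed $K$, the least value of $\|D\|_F^2$ is thus $\sum_j\|r_j-Ku_j\|^2/s_j$. An arbitrary $K\in\mathbb S$ has the orthogonal decomposition
\[
K=U^\circ K_0U^*+FU^*+\varepsilon U^\circ F^\star+K',
\]
where, for the moment, $K_0=U^\star KU=\varepsilon K_0^\star$, $F=\cP_{U^\circ}KU$ and $K'=\cP_{U^\circ}K\cP_U$. Apart from the constant $\sum_{j>\nu}\|r_j\|^2/s_j$, we have to minimize
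\begin{multline*}
\|K'\|_F^2+\sum_{j\le\nu}\Big(2\|f_j\|^2+\frac{\|\cP_{U^\circ}r_j-f_j\|^2}{s_j}\Big)\\
+\frac12\sum_{i,j\le\nu}\Big(2|k_{ij}|^2+\frac{|\rho_{ij}-k_{ij}|^2}{s_j}+\frac{|\varepsilon\rho_{ji}^\star-k_{ij}|^2}{s_i}\Big).
\end{multline*}
Each term is minimized separately by $K'=0$ and \eqref{kf}. If $s_i=s_j=0$, feasibility forces $\rho_{ij}=\varepsilon\rho_{ji}^\star$, so the chosen entries satisfy $k_{ji}=\varepsilon k_{ij}^\star$ in all cases. Finally, $PU^\circ=U^\circ$ and $PF=F$, so the resulting $K$ satisfies $K=PKP^\star$. Lemma~\ref{lem:elim} supplies the second block.
\end{proof}

Inserting \eqref{kf} for $k=\ell=1$ gives the value left open in \cite[Theorems 10--13]{BS}.

\begin{corollary}\label{cor:lin}
Let the data in Theorem~\ref{thm:lin} be vectors with $\Sd\neq\emptyset$. Put $p=P^\star x_1$, $r=P(y-H_1x_1)$, $s=\|x_2\|^2$ and $\rho=p^\star r/\|p\|$, with $\rho=0$ if $p=0$. Then
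\[
\min_{\D\in\Sd}\|\D\|_F^2=\|H_1\|_F^2+\|w_2z^\dagger\|_F^2
+\frac{|\rho+\varepsilon\rho^\star|^2}{4(s+\|p\|^2)}
+\frac{|\rho-\varepsilon\rho^\star|^2}{4s}
+\frac{2(\|r\|^2-|\rho|^2)}{2s+\|p\|^2}.
\]
\end{corollary}

The cases solved in \cite{BS} have $p=0$.

\section{The doubly structured semidefinite mapping problem}\label{sec:psd}

In this section $\mathbb S={\rm PSD}(n)$, the data are vectors with $z\ne0$, and $\Sd\ne\emptyset$. If $x_2=0$, then $\mathcal C(\D_1)$ does not depend on $\D_1$. The minimal $\D_1$ is then obtained by taking $K=0$ in Theorem~\ref{thm:km} for the pair $[x_1~z]$, $[y~w_1]$. So assume $x_2\ne0$.

By Theorem~\ref{thm:km}, either $z^*w_1>0$ or $w_1=0$. Put $b=w_1/\sqrt{z^*w_1}$ in the first case and $b=0$ in the second. The candidate considered in \cite[Theorem 14]{BS} is $H=[H_1~\mathcal C(H_1)]$ with $H_1=bb^*$. Define
\[
p=\frac{\cP_zx_1}{\|x_2\|},\qquad r=\frac{\cP_z(y-H_1x_1)}{\|x_2\|},\qquad v=\cP_zb,\qquad G=rp^*+pr^*-2vv^*.
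\]
If $p\neq0$, then for $t>0$ we set $T_t=(tI+2vv^*)^{-1}$ and
\[
h(t)=T_tr+\frac{1-p^*T_tr}{p^*T_tp}\,T_tp,\qquad
\tau(t)=r^*T_tr-\frac{|1-p^*T_tr|^2}{p^*T_tp},\qquad
g(t)=\tau(t)\big(t-\tau(t)\big).
\]

\begin{theorem}\label{thm:psd}
Let $\mathbb S={\rm PSD}(n)$, and let the data be vectors with $z\neq0$, $x_2\neq0$ and $\Sd\neq\emptyset$.
\begin{enumerate}
\item $H$ is the minimal DSM if and only if $G\preceq0$.
\item Otherwise $p\ne0$, and $g$ has exactly one critical point $\hat t>0$. It is smaller than $\lambda_{\max}(G)$, and the numerator of $g'$ has degree at most seven. The minimal DSM is $\wh\D=[\wh\D_1~\mathcal C(\wh\D_1)]$, where
\[
\wh\D_1=H_1+\tau(\hat t)\,\frac{h(\hat t)h(\hat t)^*}{\|h(\hat t)\|^2},
\]
and
\[
\|\wh\D\|_F^2=\|H\|_F^2-g(\hat t)=\|H\|_F^2-\max_{t>0}g(t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:elim} and Theorem~\ref{thm:km}, the possible first blocks are $H_1+K$ with $K\succeq0$ and $Kz=0$. With the best second block, $\|\D\|_F^2=\|H\|_F^2+\mathcal J(K)$, where
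\[
\mathcal J(K)=\|K\|_F^2+\|Kp\|^2-\trace(GK).
\]
We minimize this strictly convex quadratic function over all $K\succeq0$. The minimizer will have its range in ${\rm span}\{p,r,v\}$, so that $Kz=0$ holds automatically. The gradient of $\mathcal J$ is $N=2K-\Lambda$, where
\[
\Lambda=(r-Kp)p^*+p(r-Kp)^*-2vv^*.
\]
By Lemma~\ref{lem:kkt}, $K$ is optimal if and only if $N\succeq0$ and $NK=0$. Equivalently, $2K$ is the positive part of $\Lambda$. For $K=0$ this says $G\preceq0$, which proves the first assertion.

Now let $G\not\preceq0$. Then $p\ne0$. For $p^*h=1$ we have
\[
h^*(G-tI)h=r^*T_tr-(h-T_tr)^*T_t^{-1}(h-T_tr).
\]
On the hyperplane $p^*h=1$ this function is strictly concave. Its only stationary point is $h(t)$, where it takes the value $\tau(t)$. Hence $(h(t),\tau(t))$ is the only solution $(h,\tau)$ of
\begin{equation}\label{stat}
(G-tI)h=\tau p,\qquad p^*h=1.
\end{equation}
Differentiating $\tau=h^*(G-tI)h$ and using \eqref{stat} gives $\tau'=-\|h\|^2$. Therefore
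\begin{equation}\label{crit}
g'(t)=0\iff t=\tau(t)\big(2+\|h(t)\|^{-2}\big).
\end{equation}

For every $K$, the matrix $\Lambda$ is negative semidefinite on $p^\perp$. So it has at most one positive eigenvalue, counted with multiplicity, and a corresponding eigenvector is not orthogonal to $p$. The minimizer thus has the form
\begin{equation}\label{rankone}
K=\tau\,hh^*/\|h\|^2,\qquad\tau>0,\quad p^*h=1.
\end{equation}
A matrix \eqref{rankone} is optimal if and only if $Nh=0$. Indeed, $Nh=0$ gives $\Lambda h=2\tau h$, and then $2K$ is the whole positive part of $\Lambda$. Moreover,
\[
Nh=\tau\big(2+\|h\|^{-2}\big)h+\tau p-Gh.
\]
By \eqref{stat} and \eqref{crit}, the optimal matrices \eqref{rankone} are exactly those with $(h,\tau)=(h(t),\tau(t))$ for a critical point $t>0$ of $g$. The minimizer is unique and determines $t$ by \eqref{crit}, so there is exactly one such point $\hat t$. Since $\tau(\hat t)>0$, the matrix $G-\hat tI$ has a positive eigenvalue.

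For any $t>0$ with $\tau(t)>0$, the matrix \eqref{rankone} formed from $h(t)$ and $\tau(t)$ satisfies
\[
\mathcal J(K)=\tau^2+\frac{\tau^2}{\|h\|^2}-\tau\,\frac{t\|h\|^2+\tau}{\|h\|^2}=-g(t).
\]
If $\tau(t)\le0$, then $g(t)\le0$. Hence $\min\mathcal J=-g(\hat t)=-\max g$.

It remains to bound the degree. Write $h=h_0+h_1$ with $h_0=p/\|p\|^2$ and $h_1\perp p$, and put $v_1=\cP_pv$ and $c=\cP_pGh_0$. Maximizing over $h_1$ gives
\[
\tau(t)=h_0^*Gh_0-t/\|p\|^2+c^*(tI+2v_1v_1^*)^{-1}c.
\]
This is a cubic divided by $\pi(t)=t(t+2\|v_1\|^2)$. So $\pi^2g$ is a polynomial of degree at most six, and $\pi^3g'$ is one of degree at most seven.
\end{proof}

\begin{remark}
Suppose that $x_1,y,z,w_1$ are linearly independent. Then so are $p,r,v$, and there is $h$ with $p^*h=r^*h=1$ and $v^*h=0$. Since $h^*Gh=2$, the candidate $H$ is never minimal for such data.
\end{remark}

\begin{example}\label{ex:psd}
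Let $n=4$, $m=1$, $z=e_1$, $x_1=e_2$, $w_1=e_1+e_3$, $y=e_1+e_3+e_4$ and $x_2=w_2=1$. Then $p=e_2$, $v=e_3$, $r=e_3+e_4$, $\|H\|_F^2=7$, and
\[
\tau(t)=\frac1t+\frac1{t+2}-t.
\]
Since $g(1)=2/9$, the matrix $H$ is not minimal. However, the matrix $\mathcal M=(y-H_1x_1)x_1^*$ of \cite[Theorem 14]{BS} is nilpotent here. So the condition given there, that the eigenvalues of $\mathcal M$ have nonpositive real part, does not imply that $H$ is minimal.
\end{example}

\section{The doubly structured dissipative mapping problem}\label{sec:diss}

We return to matrix data and introduce a weight $\kappa\ge0$. For $\kappa>0$, let $\mathbb S={\rm Diss}(n)$ and
\[
\mu_\kappa:=\min_{\D\in\Sd}\Big(\|(\D_1)_H\|_F^2+\kappa^{-1}\|(\D_1)_S\|_F^2+\|\D_2\|_F^2\Big).
\]
For $\kappa=0$, let $\mathbb S={\rm PSD}(n)$ and $\mu_0:=\min_{\D\in\Sd}\|\D\|_F^2$. Thus $\kappa=1$ and $\kappa=0$ give Problem~\ref{prob} for the two cones, and other weights occur in Section~\ref{sec:be}. The Type-1 and Type-2 problems of \cite{BS} are the dissipative cases with $m=0$ and $m>0$.

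\subsection{Existence and the common kernel}

To apply Lemma~\ref{lem:kkt}, we need to know which vectors are annihilated by every feasible Hermitian part.

\begin{theorem}\label{thm:ex}
Assume \eqref{comp}.
\begin{enumerate}
\item For $\kappa=0$, the set $\Sd$ is nonempty if and only if the pair $[X_0~Z]$, $[Y_0~W_1]$ satisfies the conditions of Theorem~\ref{thm:km}. In this case put $\mathcal N=[X_0~Z]\ker[Y_0~W_1]$.
\item For $\kappa>0$, the set $\Sd$ is nonempty if and only if $(X_0^*Y_0)_H\succeq0$, $(Z^*W_1)_H\succeq0$ and, for all vectors $c,c'$,
\begin{equation}\label{kercond}
X_0c=Zc'\ \text{ and }\ \real(c^*X_0^*Y_0c)=0\quad\Longrightarrow\quad Y_0c+W_1c'=0.
\end{equation}
In this case put $\mathcal N=X_0\ker\big((X_0^*Y_0)_H\big)+Z\ker\big((Z^*W_1)_H\big)$.
\end{enumerate}
If $\Sd\neq\emptyset$, then $\mathcal N\subseteq\ker(\D_1)_H$ for every $\D\in\Sd$, with equality for at least one $\D$.
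\end{theorem}

\begin{proof}
For $\kappa=0$, use Lemma~\ref{lem:elim} and Theorem~\ref{thm:km}. The choice $K=\cP_{[X_0~Z]}$ gives a solution with kernel $\mathcal N$.

Let $\kappa>0$. Put $\mathcal X=\range X_0$, $\mathcal Z=\range Z$, $\mathcal O=\mathcal X\cap\mathcal Z$, $B=Y_0X_0^\dagger$, $C=W_1Z^\dagger$ and $\Lambda=(B+C)/2$. A Hermitian matrix $H$ is the Hermitian part of a solution of \eqref{first} if and only if some skew-Hermitian matrix maps $[X_0~Z]$ to $[Y_0-HX_0~~HZ-W_1]$. By Theorem~\ref{thm:aa} and $X_0^*W_1=Y_0^*Z$, this is equivalent to
\begin{equation}\label{Hcond}
x^*Hx=x^*B_Hx\ \ (x\in\mathcal X),\qquad z^*Hz=z^*C_Hz\ \ (z\in\mathcal Z),\qquad Hu=\Lambda u\ \ (u\in\mathcal O).
\end{equation}
If $H\succeq0$, then $u^*Hu=0$ implies $Hu=0$. This proves that the stated conditions are necessary, and that
\[
\mathcal N=(\mathcal X\cap\ker H)+(\mathcal Z\cap\ker H).
\]

Conversely, assume the conditions. We have $x^*Cz=(Bx)^*z$ for $x\in\mathcal X$ and $z\in\mathcal Z$. Hence, for $u\in\mathcal O$,
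\begin{equation}\label{cross}
x^*\Lambda u=x^*B_Hu,\qquad z^*\Lambda u=z^*C_Hu.
\end{equation}
Let the columns of $O$ be a basis of $\mathcal O$. By \eqref{cross} and \eqref{kercond}, $O^*\Lambda O\succeq0$ and $\ker(O^*\Lambda O)\subseteq\ker(\Lambda O)$. So $H_0=\Lambda O(O^*\Lambda O)^\dagger(\Lambda O)^*\succeq0$ agrees with $\Lambda$ on $\mathcal O$, and $\range H_0=H_0\mathcal O$. By \eqref{cross} and Lemma~\ref{lem:alb}, the quadratic forms of $B_H-H_0$ on $\mathcal X$ and of $C_H-H_0$ on $\mathcal Z$ are nonnegative and vanish on $\mathcal O$.

Choose complements $\mathcal X=\mathcal O\oplus\mathcal X'$ and $\mathcal Z=\mathcal O\oplus\mathcal Z'$. Every $u\in\C^n$ is uniquely a sum $o+x'+z'+t$ with $o\in\mathcal O$, $x'\in\mathcal X'$, $z'\in\mathcal Z'$ and $t\perp\mathcal X+\mathcal Z$. Define $H'\succeq0$ by
\[
u^*H'u=x'^*(B_H-H_0)x'+z'^*(C_H-H_0)z'+\|t\|^2.
\]
Then $H=H_0+H'\succeq0$ satisfies \eqref{Hcond}. If $Hu=0$, then $t=0$ and $H'x'=0$. Choose $o_1\in\mathcal O$ with $H_0(x'+o_1)=0$. Then $x'+o_1\in\mathcal X\cap\ker H$ and $u-x'-o_1\in\mathcal Z\cap\ker H$. Hence $\ker H=\mathcal N$.
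\end{proof}

\subsection{Minimal norm mappings}

From now on let $\Sd\ne\emptyset$. Put
\[
\bX_\pm=[X_1~~\pm Z],\qquad\bX_2=[X_2~~0],\qquad\bY=[Y~~W_1],\qquad\mathcal U=\range\bX_+\supseteq\mathcal N.
\]
Let the columns of $U\in\C^{n,d}$ and of $V$ be orthonormal bases of $\mathcal U\cap\mathcal N^\perp$ and of $\mathcal U^\perp$. Note that $d\le k+\ell$. For Hermitian $A\in\C^{d,d}$, define
\begin{multline}\label{phi}
\varphi(A)=\|A\|_F^2+\min\big\{\|S\|_F^2+\|D\|_F^2:~S^*=-S,\\
\sqrt\kappa\,S\bX_-+D\bX_2=(I-VV^*)\bY-UAU^*\bX_+\big\}.
\end{multline}
The inner problem is a skew-Hermitian DSM problem with $Z=0$ and $W=0$, so Theorem~\ref{thm:lin} solves it in closed form. The function $\varphi$ is finite on an affine set $\mathcal A$, where it is quadratic and strictly convex. For $Q\in{\rm PSD}(d)$, define
\begin{gather*}
\Gamma(Q)=\tfrac12\bX_+^*U(I+Q)^{-1}U^*\bX_++\tfrac\kappa2\bX_-^*\bX_-+\bX_2^*\bX_2,\\
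F(Q)=\tfrac12V^*\bY\,\Gamma(Q)^\dagger\bX_+^*U(I+Q)^{-1},\qquad
\gamma(Q)=\trace\big(V^*\bY\,\Gamma(Q)^\dagger\bY^*V\big).
\end{gather*}
The \emph{secular system} for a pair $A,Q\in{\rm PSD}(d)$ is
\begin{align}
&AQA=F(Q)^*F(Q),\label{S1}\\
&A\ \text{ minimizes }\ A'\mapsto\varphi(A')-2\trace(QAQA')\ \text{ over }A'\succeq0.\label{S2}
\end{align}
Here $V$ and $\bX_2$ matter only through $\bY^*VV^*\bY$ and $\bX_2^*\bX_2$, and \eqref{phi} can be compressed to $\mathcal U$. So the system can be written with matrices of order at most $k+\ell$.

\begin{theorem}\label{thm:main}
Let $\kappa\ge0$ and $\Sd\ne\emptyset$.
\begin{enumerate}
\item {\rm Minimal norm mapping:} The secular system has a solution. For every solution $(A,Q)$,
\begin{equation}\label{value}
\mu_\kappa=\delta+\varphi(A)+\gamma(Q)-\trace(AQAQ).
\end{equation}
The unique minimizer is $[\wh\D_1~\mathcal C(\wh\D_1)]$ with $\wh\D_1=\wh H+\sqrt\kappa\,\wh S$. Here
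\begin{equation}\label{Hhat}
\wh H=\big(UA+VF(Q)\big)A^\dagger\big(UA+VF(Q)\big)^*,
\end{equation}
and $[\wh S~\wh D]$ is the minimal solution of $\sqrt\kappa\,S\bX_-+D\bX_2=\bY-\wh H\bX_+$, $S^*=-S$, given by Theorem~\ref{thm:lin}.
\item {\rm Minimal norm:}
\[
\mu_\kappa=\delta+\inf_{A\in\mathcal A,\,A\succ0}\ \max_{Q\succeq0}\big(\varphi(A)+\gamma(Q)-\trace(AQAQ)\big).
\]
\item {\rm Full rank case:} Suppose that $V^*\bY$ has full column rank, which holds if $[X_1~Z~Y~W_1]$ does. Then \eqref{S1} is equivalent to $Q\succ0$ and
\[
A=A(Q):=Q^{-1/2}\big(Q^{1/2}F(Q)^*F(Q)Q^{1/2}\big)^{1/2}Q^{-1/2}.
\]
With $A=A(Q)$, condition \eqref{S2} is equivalent to the $d^2$ real equations
\begin{equation}\label{S3}
A\in\mathcal A,\qquad\varphi'(A)[\Xi]=2\trace(QAQ\,\Xi)\quad\text{for all }\Xi\in\mathcal A-\mathcal A,
\end{equation}
where $\varphi'(A)[\Xi]$ is the directional derivative. These equations have exactly one solution $Q\succ0$.
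\end{enumerate}
\end{theorem}

\begin{proof}
We first split the objective. Write $\D_1=H+\sqrt\kappa\,S$ with $H^*=H$ and $S^*=-S$. By Lemma~\ref{lem:elim}, $\mu_\kappa=\delta+\min_{H\succeq0}\Phi(H)$, where
\[
\Phi(H)=\|H\|_F^2+\min\big\{\|S\|_F^2+\|D\|_F^2:~S^*=-S,~H\bX_++\sqrt\kappa\,S\bX_-+D\bX_2=\bY\big\}.
\]
By Theorem~\ref{thm:ex}, we may restrict $\Phi$ to matrices that vanish on $\mathcal N$. We identify such a matrix with
\[
[U~V]^*H[U~V]=\begin{bmatrix}A&F^*\\F&M\end{bmatrix}.
\]
By the same theorem, the affine domain of $\Phi$ then contains a positive definite matrix.

Let the columns of $U_0$ be an orthonormal basis of $\mathcal U$, and put $G=V^*SU_0$ and $D_1=V^*D$. Since $V^*\bX_\pm=0$, the component of the constraint in $\mathcal U$ involves only $A$, $U_0^*SU_0$ and $U_0^*D$. Minimizing over the last two gives \eqref{phi}. The component in $\mathcal U^\perp$ is
\begin{equation}\label{perp}
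FU^*\bX_++\sqrt\kappa\,GU_0^*\bX_-+D_1\bX_2=V^*\bY.
\end{equation}
The block $V^*SV$ is unconstrained and is best taken to be zero. Hence
\begin{equation}\label{split}
\Phi(H)=\varphi(A)+\psi(F)+\|M\|_F^2,
\end{equation}
where $\psi(F)$ is the minimum of $2\|F\|_F^2+2\|G\|_F^2+\|D_1\|_F^2$ over all $G,D_1$ satisfying \eqref{perp}.

For $Q\succeq0$, equation \eqref{perp} reads $\Theta\mathbf B=V^*\bY$ with
\[
\Theta=\big[\sqrt2F(I+Q)^{1/2}~~\sqrt2G~~D_1\big],\qquad
\mathbf B=\begin{bmatrix}(I+Q)^{-1/2}U^*\bX_+/\sqrt2\\ \sqrt{\kappa/2}\,U_0^*\bX_-\\ \bX_2\end{bmatrix}.
\]
This equation is consistent, and $\mathbf B^*\mathbf B=\Gamma(Q)$. Its solution of least norm is therefore $V^*\bY\,\Gamma(Q)^\dagger\mathbf B^*$. It follows that
\begin{equation}\label{gam}
\gamma(Q)=\min_F\big(\psi(F)+2\trace(QF^*F)\big),
\end{equation}
with $F(Q)$ as the only minimizer. In other words,
\begin{equation}\label{sub}
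F=F(Q)\iff-4FQ\in\partial\psi(F).
\end{equation}

Next we show that the secular system has a solution. Let $H$ minimize $\Phi$ over the cone. By Lemma~\ref{lem:kkt} and \eqref{split}, there is
\[
N=\begin{bmatrix}N_0&N_1^*\\N_1&M\end{bmatrix}\succeq0\quad\text{with}\quad NH=0,\quad2N_0\in\partial\varphi(A),\quad4N_1\in\partial\psi(F).
\]
Its trailing block is the same $M$ as that of $H$. Put $T=-M^\dagger N_1$. Lemma~\ref{lem:alb}, with $M$ as the pivot, gives $N_1=-MT$, $N_0\succeq T^*MT$ and $\range F\subseteq\range M$. The second block row of $NH=0$ reads
\[
M(F-TA)=0,\qquad M(M-TF^*)=0.
\]
The columns of $F$, $T$ and $M$ lie in $\range M$, so $F=TA$ and $M=TAT^*$. With $Q=T^*T$ we obtain
\[
F^*F=AQA,\qquad N_1=-FQ,\qquad T^*MT=QAQ.
\]
By \eqref{sub}, $F=F(Q)$, which proves \eqref{S1}. The leading block of $NH=0$ gives $(N_0-QAQ)A=0$. Since $N_0-QAQ\succeq0$, every $A'\succeq0$ satisfies
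\[
\varphi(A')-\varphi(A)\ge2\trace\big(N_0(A'-A)\big)\ge2\trace\big(QAQ(A'-A)\big).
\]
This is \eqref{S2}.

Conversely, let $(A,Q)$ be any solution. Put $F=F(Q)$, $C=Q^{1/2}A$ and $T=FC^\dagger Q^{1/2}$. From $F^*F=C^*C$ we get $TA=F$ and $T^*F=QA$. With $M=TAT^*$, it follows that $MT=FQ$ and $T^*MT=QAQ$. Therefore
\[
H:=\begin{bmatrix}A&F^*\\F&M\end{bmatrix}=\begin{bmatrix}I\\T\end{bmatrix}A\begin{bmatrix}I\\T\end{bmatrix}^*,\qquad
N:=\begin{bmatrix}QAQ&-QF^*\\-FQ&M\end{bmatrix}=\begin{bmatrix}-T^*\\I\end{bmatrix}M\begin{bmatrix}-T^*\\I\end{bmatrix}^*
\]
are positive semidefinite and satisfy $NH=0$. Let $H'\succeq0$. Apply \eqref{S2}, \eqref{sub} and the convexity of $\|\cdot\|_F^2$ to the three terms of \eqref{split}. This gives
\[
\Phi(H')\ge\Phi(H)+2\trace\big(N(H'-H)\big)\ge\Phi(H).
\]
So $H$ is the minimizer, and in the original coordinates it is \eqref{Hhat}. Since $\psi(F)=\gamma(Q)-2\trace(AQAQ)$ and $\|M\|_F^2=\trace(AQAQ)$, we obtain \eqref{value}. This proves the first assertion.

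For the second assertion, fix $A\succ0$ in $\mathcal A$. By Lemma~\ref{lem:alb}, the best $M$ is $FA^{-1}F^*$. Let $F$ minimize $\psi(F)+\|FA^{-1}F^*\|_F^2$, and put $Q=A^{-1}F^*FA^{-1}$. The second term equals $\trace(AQAQ)$ and has gradient $4FQ$, so $F=F(Q)$ by \eqref{sub}. By \eqref{gam}, every $Q'\succeq0$ satisfies
\[
\gamma(Q')-\trace(AQ'AQ')\le\psi(F)+\trace(AQAQ)-\|A^{1/2}(Q'-Q)A^{1/2}\|_F^2,
\]
with equality for $Q'=Q$. Thus the inner maximum in the assertion is the least value of $\Phi$ over semidefinite matrices with leading block $A$. Restricting to $A\succ0$ does not change the infimum. Indeed, $\Phi$ is continuous on the segment from the minimizer to a positive definite point of its domain.

Finally, let $V^*\bY$ have full column rank. Then so does $\mathbf B$, because $\Theta\mathbf B=V^*\bY$ is consistent. Hence $\Gamma(Q)$ is invertible. As $\bX_+^*U$ has full column rank, $F(Q)^*F(Q)\succ0$. So \eqref{S1} forces $A\succ0$ and $Q\succ0$, and it can be written as
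\[
(Q^{1/2}AQ^{1/2})^2=Q^{1/2}F(Q)^*F(Q)Q^{1/2}.
\]
This means $A=A(Q)$. At $A\succ0$ the cone constraint in \eqref{S2} is inactive, so by convexity \eqref{S2} is equivalent to \eqref{S3}. The unique matrix $\wh H$ determines $A$ and $F(Q)$, and these determine $Q$ by \eqref{S1}.
\end{proof}

If $\kappa=1$, $m=0$ and $\range X=\range Z$, then \eqref{Hcond} prescribes both $A$ and $F$. In that case \eqref{Hhat} is the Schur complement completion of \cite[Theorem 15]{BS}.

We record the dissipative vector case separately. For $z\ne0$, scaling $z$ and $w$ allows us to take $\|z\|=1$. All vector data not covered by the next corollary have $d\le1$, so that the secular system is scalar or empty.

\begin{corollary}\label{cor:vec}
Let $\kappa>0$, and let the data be vectors with $\Sd\neq\emptyset$ and $\|z\|=1$. Suppose that $x_1=\xi z+\sigma q$, where $\sigma>0$ and $q\perp z$ is a unit vector. Suppose also that $a:=\real(z^*w_1)>0$, and that $s:=\|x_2\|^2>0$ or $\real(x_1^*y)>0$. Then we may take $U=[z~q]$. Put
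\[
A=\begin{bmatrix}a&\bar h\\h&g\end{bmatrix},\qquad\beta=q^*w_1,\qquad\vartheta=q^*y-\xi(2h-\beta)-\sigma g.
\]
The set $\mathcal A$ consists of these matrices with $h\in\C$ and $g\in\R$, subject to $\real\vartheta=0$ if $s=0$. On $\mathcal A$,
\[
\delta+\varphi(A)=\|w_2\|^2+\|A\|_F^2+\frac{(\imag z^*w_1)^2+2|h-\beta|^2}{\kappa}
+\frac{(\real\vartheta)^2}{s}+\frac{(\imag\vartheta)^2}{s+\kappa\sigma^2}.
\]
If $x_1,y,z,w_1$ are linearly independent, then \eqref{S3} says that $A$ has the above form and that, for some $\zeta\in\C$,
\[
\vartheta=s\zeta+i\kappa\sigma^2\imag\zeta,\qquad
(QAQ)_{21}=h+\frac{h-\beta}{\kappa}-\bar\xi\zeta,\qquad
(QAQ)_{22}=g-\sigma\real\zeta.
\]
\end{corollary}

\begin{proof}
The assumptions give $\mathcal N=\{0\}$. The second column of the constraint in \eqref{phi} gives $A_{11}=a$, $\sqrt\kappa\,z^*Sz=-i\imag z^*w_1$ and $\sqrt\kappa\,q^*Sz=h-\beta$. Write $q^*Sq=i\omega$. The first column then gives $z^*Dx_2=w_2^*x_2$ and $i\sqrt\kappa\,\sigma\omega+q^*Dx_2=\vartheta$. The former, together with $\delta$, contributes $\|w_2\|^2$. Minimizing $\omega^2+|\vartheta-i\sqrt\kappa\,\sigma\omega|^2/s$ over $\omega\in\R$ gives the last two terms of the formula. The final equations follow by differentiating with respect to $h$ and $g$. If $s=0$, then $\real\zeta$ is the multiplier of the constraint $\real\vartheta=0$.
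\end{proof}

\begin{example}\label{ex:diss}
Let $n=2$, $m=1$, $z=e_1$, $y=3e_1$, $x=[0~1~1]^T$ and $w=[1~2~1]^T$. Then $y$ is a multiple of $z$, and $z\perp x_1$. Both
\[
\begin{bmatrix}1&2&1\\-2&0&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&2&1\\0&1&-1\end{bmatrix}
\]
are dissipative DSMs, with squared norms $10$ and $8$. The first is the matrix that \cite[Theorem 17]{BS} asserts to be minimal under these conditions.
\end{example}

\subsection{No formula in radicals}

The next result explains why Theorems~\ref{thm:psd} and~\ref{thm:main} are less explicit than Theorem~\ref{thm:lin}. The use of Galois theory for such a purpose goes back at least to Bajaj \cite{Baj}.

\begin{theorem}\label{thm:rad}
For $\mathbb S={\rm PSD}(4)$ with $m=1$, and for $\mathbb S={\rm Diss}(3)$ with $m=0$, there are integer vectors $x,y,z,w$ such that $\min_{\D\in\Sd}\|\D\|_F^2$ is finite and cannot be expressed by radicals over $\Q$.
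\end{theorem}

\begin{proof}
We use Galois' theorem that a solvable transitive group of prime degree $\nu$ has order dividing $\nu(\nu-1)$.

In Example~\ref{ex:psd} the minimum is $7-g(\hat t)$, and $g'(t)=-2f(t)/(t^3(t+2)^3)$ with
\[
f(t)=2t^7+12t^6+24t^5+13t^4-10t^3-12t^2-16t-8.
\]
The factorizations into irreducible polynomials modulo $3$ and $5$ are
\begin{align*}
f&\equiv2(t^3+t^2+2)(t^4+2t^3+t^2+2t+1)\pmod3,\\
f&\equiv2(t-1)(t+1)(t^5+t^4+3t^3+3t+4)\pmod5.
\end{align*}
The degrees show that $f$ is irreducible over $\Q$. By Dedekind's theorem its Galois group contains a $5$-cycle, so the group is not solvable. If $g(\hat t)$ were a rational number $c$, then $g-c$ would vanish at all seven roots of $f$, although its numerator has degree six. Since $7$ is prime, $g(\hat t)$ therefore generates $\Q(\hat t)$, and it is not expressible by radicals.

For the dissipative case, let $x=e_2$, $z=e_1$, $y=\D_0x$ and $w=\D_0^Tz$, where
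\[
\D_0=\begin{bmatrix}1&-2&-3\\0&1&0\\0&-6&0\end{bmatrix}.
\]
Note that $\cP_z\D_0\cP_x=0$. Put
\[
u(t)=\frac3t+6-3t,\qquad v(t)=\frac{12}{3-t}-6+3t,\qquad c(t)=\Big[\frac1t~~\frac2{3-t}~~1\Big]^T.
\]
Direct calculation gives
\[
(\D_0+\D_0^T+u\cP_z+v\cP_x)c=0,\qquad u'=-3\|\cP_xc\|^2,\qquad v'=3\|\cP_zc\|^2,
\]
and $(uv)'=-54f_1(t)/(t^2(3-t)^2)$ with
\[
f_1(t)=t^5-8t^4+21t^3-17t^2+2t-3.
\]
Since $f_1(3/2)<0<f_1(2)$, there is a root $t_1\in(3/2,2)$. We evaluate all functions at $t_1$. Then $0<u<7/2$, and $(uv)'=0$ gives
\[
\alpha:=u/\|\cP_xc\|^2=v/\|\cP_zc\|^2.
\]
Let $\wh\D=\D_0+\alpha\cP_zcc^T\cP_x$. This matrix satisfies both mapping equations, and $(\wh\D+\wh\D^T)c=0$. The leading $2\times2$ block of $\wh\D+\wh\D^T$ has diagonal entries $2$ and off-diagonal entry $\alpha c_1c_2-2$. It is positive definite, because $0<\alpha c_1c_2\le\alpha<u<4$. As $c_3\ne0$, it follows that $\wh\D$ is dissipative. Any DSM $\D$ satisfies $\D-\wh\D=\cP_z(\D-\wh\D)\cP_x$, so
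\[
\real\trace\big(\wh\D^*(\D-\wh\D)\big)=\alpha\,c^T\D_Hc\ge0.
\]
Thus $\wh\D$ is minimal, and $\|\wh\D\|_F^2=51+u(t_1)v(t_1)$.

The polynomial $f_1$ is irreducible modulo $7$. Modulo $5$ it equals $(t-2)^2(t^3+t^2+t+3)$, where the cubic is irreducible. By Hensel's lemma, $f_1$ has an irreducible cubic factor over $\Q_5$. So the order of its Galois group is divisible by $3$, and the group is not solvable. The rational function $uv$ has degree four and cannot take the same value at five points. As before, $u(t_1)v(t_1)$ generates $\Q(t_1)$, which completes the proof.
\end{proof}

\section{DSMs and structured eigenpair backward errors}\label{sec:be}

Let $L$ be the pencil \eqref{pencil}, let $\lambda\in i\R$, and partition $u=[u_1^T~u_2^T~u_3^T]^T\neq0$ conformally with $L$. Fix a set $\mathcal I\subseteq\{J,R,E,B\}$ of blocks that may be perturbed, with $R\in\mathcal I$. As in \cite{BS}, the blocks are replaced by $J-\D_J$, $R-\D_R$, $E-\D_E$ and $B-\D_B$, where $\D_J^*=-\D_J$, $\D_R\succeq0$ and $\D_E^*=\D_E$. Perturbations of blocks outside $\mathcal I$ are zero.

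Let $\eta$ be the infimum of $\|[\D_J~\D_R~\D_E~\D_B]\|_F$ over all such perturbations for which the perturbed $L(\lambda)$ annihilates $u$. When all four blocks are perturbed, \cite[Section 6]{BS} gives upper and lower bounds for $\eta$, provided that $u_2=\alpha u_1$ and $Ru_2\ne0$. The following result needs neither assumption.

\begin{theorem}\label{thm:be}
Let $\lambda\in i\R$ and $R\in\mathcal I$. Put $C=R-J-\lambda E$ and $\kappa=\chi_J+|\lambda|^2\chi_E$, where $\chi_J$ and $\chi_E$ equal $1$ if the respective block is in $\mathcal I$, and $0$ otherwise. Let $\mu_\kappa$ refer to $m=0$ and the data
\[
x=u_2,\qquad y=Cu_2,\qquad z=u_1,\qquad w=C^*u_1.
\]
If $u_3\ne0$, or if $B\notin\mathcal I$ and $B^*u_1\neq0$, then $\eta=\infty$. Otherwise
\[
\eta^2=\mu_\kappa+\|u_1u_1^\dagger B\|_F^2.
\]
Here $\mu_\kappa$ is always finite for $\kappa>0$, and Theorem~\ref{thm:ex} decides whether $\mu_0$ is finite. Finite values are given by Theorem~\ref{thm:main}.

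In particular, suppose that all four blocks are perturbed, $u_3=0$, $\|u_1\|=1$, $Ru_1\ne0$ and $u_2=\alpha u_1$ with $\alpha\ne0$. Then
\[
\eta^2=\frac{\|Ru_1\|^4}{(u_1^*Ru_1)^2}
+\frac{2\|(J+\lambda E)u_1\|^2-|u_1^*(J+\lambda E)u_1|^2}{1+|\lambda|^2}+\|B^*u_1\|^2.
\]
\end{theorem}

\begin{proof}
The reduction to a mapping problem follows \cite{MMS18,BS}. With $\D_1=\D_R-\D_J-\lambda\D_E$, the eigenvector equations are
\[
(C-\D_1)u_2=(B-\D_B)u_3,\qquad(C-\D_1)^*u_1=0,\qquad(B-\D_B)^*u_1+Su_3=0.
\]
They imply $u_3^*Su_3=-u_2^*(C-\D_1)^*u_1=0$, so $u_3=0$. The equation for $\D_B$ is then $\D_B^*u_1=B^*u_1$, whose minimal solution is $u_1u_1^\dagger B$. The other two equations are $\D_1x=y$ and $\D_1^*z=w$.

We have $(\D_1)_H=\D_R$, and $\D_1=\D_R$ if $\kappa=0$. If $\kappa>0$, the Cauchy--Schwarz inequality gives
\[
\|\D_J\|_F^2+\|\D_E\|_F^2\ge\kappa^{-1}\|(\D_1)_S\|_F^2.
\]
Equality holds for the admissible choice $\D_J=-\chi_J(\D_1)_S/\kappa$ and $\D_E=-\chi_E\bar\lambda(\D_1)_S/\kappa$. This proves the general formula. For $\kappa>0$, the matrix $C$ is itself a dissipative solution, so $\mu_\kappa$ is finite.

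If $u_2=\alpha u_1$, the two mapping equations separate into $\D_Ru_1=Ru_1$ and $(\D_1)_Su_1=-(J+\lambda E)u_1$. The last formula then follows from Theorem~\ref{thm:km} and from Corollary~\ref{cor:lin} with $z=0$ and $m=0$.
\end{proof}

\end{document}
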